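\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Sample Complexity of Learning Ising Models\\ over Minor-Closed Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify all minor-closed graph classes by the number of samples needed to recover the graph of a zero-field Ising model on $p$ nodes. Edge weights may have either sign, with magnitudes in a fixed interval $[\alpha,\lambda]$, and node degrees are unrestricted. There are exactly three kinds of class. Those of the first kind need $\Theta(\log p)$ samples for every $\lambda$, and those of the third need $e^{\Theta(p)}$. Those of the second kind, which include the outerplanar graphs, all undergo a transition at the same point, $\lambda_c=\frac12\log 2$. Their sample complexity is $\Theta(\log p)$ below $\lambda_c$, polylogarithmic but larger at $\lambda_c$, and $p^{\Theta(\lambda-\lambda_c)}$ above it. Whenever subexponentially many samples suffice, so does polynomial time. We also treat graphs with at most $t$ node-disjoint paths between any two nodes, where the requirement passes from logarithmic to stretched exponential at weights of order $1/t$.
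\end{abstract}

\section{Introduction}

An Ising model is a distribution on binary vectors whose conditional independences are recorded by a graph. The cost of recovering this graph from samples depends greatly on the class in which it is known to lie. On $p$ nodes, $O(\log p)$ samples suffice for trees \cite{CL} and for graphs of bounded degree \cite{BMS,SW}, while unrestricted graphs need exponentially many \cite{SW}. Bento and Montanari \cite{BM} asked for which graph classes and which edge weights the problem is tractable. Many standard structural assumptions, such as being a forest, being planar or outerplanar, or having small treewidth, define classes that are closed under taking minors. These classes contain nodes of arbitrarily large degree, and we are interested in the question of \cite{BM} for classes of this sort.

Existing guarantees mostly follow one of two routes. The first bounds the total weight $w$ incident to each node, and leads to efficient algorithms using $e^{O(w)}\log p$ samples \cite{VMLC,KM}. This bound is exponential in $p$ even on a star. Its extensions beyond bounded $w$ treat random weights \cite{GM,CK}, and the method of \cite{TR} treats graphs with a few hubs. The second route tests for conditional independence given small separators. It allows growing degrees under a correlation decay assumption \cite{ATHW}. On graphs of bounded treewidth it yields a model close to the true distribution \cite{NB}, which need not have the true graph. To our knowledge, no subexponential guarantee for graph recovery was available even for outerplanar graphs with constant weights.

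Our starting point is the lower bound framework of Shanmugam, Tandon, Dimakis and Ravikumar \cite{STDR}. They observed that two nodes joined by many short node-disjoint paths almost always agree, so that samples say very little about an edge between them. We apply this observation at every scale of a recursively built graph, the Farey graph. There two nodes can be forced to agree although only three node-disjoint paths join them. Our main technical result is a converse: every graph that forces two nodes to agree contains, as a minor, either the many-paths graph of \cite{STDR} or a large Farey graph. Moreover, once the former is excluded, agreement cannot be forced at any weight that fails to force it in the Farey graphs. This yields a classification of all minor-closed classes at all edge weights. For example, outerplanar graphs can be learned from $O(\log p)$ samples exactly when $\lambda<\frac12\log2$, and in polynomial time for every $\lambda$. The two obstructions have precedents. Kurkofka \cite{Kur} found essentially the same pair to be the unavoidable minors of infinitely edge-connected graphs, and the transition of the Ising ferromagnet on the Farey graph itself is known in statistical physics \cite{NHN,SBB}. What we add is a quantitative bound for all finite graphs, and its consequences for learning.

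\section{Preliminaries and Definitions}\label{sec:prelim}

\textbf{Notation:} Graphs are finite and simple. We write $G+uv$ and $G-uv$ for $G$ with the edge $uv$ added or removed (if present), and $G[C]$ for the subgraph induced by $C$. The graph $K_{2,t}$ consists of two nodes and $t$ common neighbours. Logarithms are natural unless a base is shown.

Fix constants $0<\alpha\le\lambda$. An Ising model on $G=(V,E)$ is a distribution
\[
f_\theta(x)\propto\exp\Big(\sum_{uv\in E}\theta_{uv}x_ux_v\Big),\qquad x\in\{+1,-1\}^V,
\]
with $\alpha\le|\theta_{uv}|\le\lambda$ on every edge.\footnote{With node weights in $[-\lambda,\lambda]$, stars already need exponentially many samples, and hence so does every minor-closed class of unbounded degree. Give $p-2$ leaves edge and node weight $\lambda$, so that the centre is $+1$ except with probability at most $\cosh(2\lambda)^{-(p-2)}$. For the last node, an edge to the centre then cannot be told from a node weight.} We put $\theta_{uv}=0$ on non-edges. The \emph{ferromagnet} $f_G$ is the model with all edge weights equal to $\lambda$, and $P_G$, $\E_G$ refer to it.

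For a graph class $\cG$, let $n^*(p)$ be the least $n$ for which some estimator, given $n$ independent samples, returns $G$ with probability at least $2/3$, for every $G\in\cG$ on $\{1,\dots,p\}$ and every Ising model on $G$. Asymptotics are as $p\to\infty$, and implied constants may depend on $\alpha$, $\lambda$ and $\cG$. To avoid trivialities, we assume that $\cG$ is closed under isomorphism and contains a $p$-node graph with an edge for each $p\ge2$. All our lower bounds use only ferromagnets, and all our upper bounds allow arbitrary signs.

A \emph{rooted graph} $(G;u,v)$ is a graph with two distinct marked nodes. Its \emph{disagreement odds} are
\[
y(G;u,v)=\frac{P_G(x_u\ne x_v)}{P_G(x_u=x_v)}\in(0,1],\qquad\text{so that}\qquad \E_G[x_ux_v]=\frac{1-y}{1+y}.
\]
A single edge has $y=e^{-2\lambda}$. Two rooted graphs are composed \emph{in parallel} by identifying both pairs of roots, and \emph{in series} by identifying the second root of one with the first root of the other. By the symmetry $x\mapsto-x$,
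\begin{equation}\label{eq:sp}
y_{\rm parallel}=y_1y_2,\qquad y_{\rm series}=\frac{y_1+y_2}{1+y_1y_2}\ge\max(y_1,y_2).
\end{equation}
Throughout, we set
\[
\lambda_c=\tfrac12\log2,\qquad \gamma=\lambda/\lambda_c-1,\qquad\text{so that}\qquad 2e^{-2\lambda}=2^{-\gamma}.
\]

A graph $H$ is a \emph{minor} of $G$ if $G$ has disjoint nonempty connected node sets $B_z$, $z\in V(H)$, with an edge between $B_z$ and $B_{z'}$ whenever $zz'$ is an edge of $H$. These are called \emph{branch sets}. We call $(H;u',v')$ a \emph{rooted minor} of $(G;u,v)$ if they can be chosen with $u\in B_{u'}$ and $v\in B_{v'}$. Both relations are transitive. A class is \emph{minor-closed} if it contains every minor of each of its members. A graph is \emph{outerplanar} if it is a subgraph of a triangulated polygon.

Section \ref{sec:reduce} bounds $n^*(p)$ from both sides in terms of disagreement odds. Section \ref{sec:struct} relates these odds to excluded minors. Section \ref{sec:classes} derives the classification, and Section \ref{sec:paths} considers a wider family of classes. Proofs are collected in the Appendices.

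\section{From Disagreement Odds to Sample Complexity}\label{sec:reduce}

We first record the lower bound mechanism of \cite{STDR} in the form that we need. To \emph{pad} a graph is to add isolated nodes until it has $p$ nodes.

\begin{lemma}\label{lem:lower}
Let $\cG$ be closed under deleting edges. Then $n^*(p)=\Omega(\log p)$. Further, let $u,v$ be non-adjacent nodes of a graph $H$, and let $y=y(H;u,v)$.
\begin{enumerate}
\item[(a)] If $H+uv$, padded, lies in $\cG$, then $n^*(p)\ge 1/(3y)$.
\item[(b)] If the disjoint union of $M\ge8$ copies of $H+uv$, padded, lies in $\cG$, then $n^*(p)\ge(\log M)/(6\lambda y)$.
\end{enumerate}
\end{lemma}

For a bound in the other direction, we need small separators.

\begin{definition}
A graph $G$ is \emph{$t$-separated} if, for every two nodes $u,v$, some set of at most $t$ other nodes meets every $u$--$v$ path in $G-uv$.
\end{definition}

By Menger's theorem, this says that no two nodes are joined by $t+1$ node-disjoint paths of length at least two. In particular, a graph with no $K_{2,t+1}$ minor is $t$-separated. Conditioning on a separator exposes $\theta_{uv}$, but this is useful only if the conditioning event is seen in the data. The next lemma shows that the odds of the ferromagnet control this for every choice of signs.

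\begin{lemma}\label{lem:upper}
Fix $t\ge1$. Suppose that every $p$-node graph $G\in\cG$ is $t$-separated and satisfies $y(G;u,v)\ge\eta$ for all $u\ne v$. Then
\[
n^*(p)=O\big(\eta^{-(t+1)(2t+1)}\log p\big),
\]
and this is achieved by an estimator that runs in time $O(np^{2t+2})$ on $n$ samples.
\end{lemma}

\begin{remark}
The estimator is a min--max conditional independence test of the kind used in \cite{BMS,WSN}. The comparison of signed models with ferromagnets uses the random-cluster representation, as in \cite{New}. Neither step involves the degree.
\end{remark}

It remains to determine how small the odds can be within a given class.

\section{Excluded Minors and Correlation}\label{sec:struct}

We describe two families of graphs with small odds, and then show that they account for all such graphs.

\subsection{Two Structures that Force Agreement}

The first is $K_{2,t}$, rooted at its two distinguished nodes. As computed in \cite{STDR}, or directly from \eqref{eq:sp},
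\begin{equation}\label{eq:k2t}
y(K_{2,t})=\cosh(2\lambda)^{-t}.
\end{equation}
The second uses only one path of length two, but builds each half of that path in the same way.

\begin{definition}[Farey graphs]
$F_0$ is a single edge, rooted at its ends. $F_{r+1}$ is obtained by composing two copies of $F_r$ in series and joining the two roots by an edge.
\end{definition}

Thus $F_r$ has $2^r+1$ nodes, and for $r\ge1$ it is a triangulated polygon with its root edge on the boundary.

\begin{lemma}\label{lem:farey}
Every outerplanar graph is a subgraph of some $F_r$. The odds $y_r=y(F_r)$ satisfy
\begin{equation}\label{eq:farey}
y_{r+1}=\frac{2^{-\gamma}\,y_r}{1+y_r^2}.
\end{equation}
Consequently $y_r\le2^{-\gamma r}$, and if $\lambda=\lambda_c$ then $y_r\le(2r+1)^{-1/2}$.
\end{lemma}

The recursion \eqref{eq:farey} is the one studied in \cite{NHN,SBB}. A count of disjoint paths does not detect its decay. The roots of $F_r$ are joined by edge-disjoint paths of lengths $1,2,4,\dots,2^r$, and node-disjoint paths of these lengths would leave the odds bounded away from zero.

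\subsection{No Other Structure Forces Agreement}

\begin{definition}
The \emph{breadth} of $(G;u,v)$ is the largest $s\ge0$ such that $K_{2,s}$ is a rooted minor of $(G;u,v)$.
\end{definition}

The following decomposition is the central step of the paper.

\begin{lemma}\label{lem:decomp}
Let $(G;u,v)$ have breadth at most $t$, and let $u$ and $v$ be connected in $G-uv$. Then one of the following holds.
\begin{enumerate}
\item[(S)] $G-uv$ is the series composition of two rooted minors of $(G;u,v)$, each with fewer nodes than $G$.
\item[(B)] We have $t\ge2$, and there are $s\le t$ rooted minors $G_1,\dots,G_s$ of $(G;u,v)$, each with fewer nodes than $G$ and with breadth at most $t-1$, such that
\[
y(G;u,v)\ge e^{-6\lambda}\prod_{i=1}^s y(G_i).
\]
\end{enumerate}
\end{lemma}

The graphs $G_i$ in case (B) overlap, so the product bound does not follow from \eqref{eq:sp}. We obtain it from a correlation inequality of Ding, Song and Sun \cite{DSS}. Iterating the decomposition gives our converse. Define $d_0=1$ and $d_t=1+t\,d_{t-1}$.

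\begin{lemma}\label{lem:odds}
Let $(G;u,v)$ have at most $p$ nodes and breadth at most $t$.
\begin{enumerate}
\item[(a)] If $F_r$ is not a rooted minor of $(G;u,v)$, then $y(G;u,v)\ge c$ for a constant $c=c(\lambda,t,r)>0$.
\item[(b)] In any case, for a constant $c=c(\lambda,t)>0$,
\[
y(G;u,v)\ge\begin{cases}c&\text{if }\lambda<\lambda_c,\\ c\,(\log p)^{-d_t/2}&\text{if }\lambda=\lambda_c,\\ c\,p^{-d_t\gamma}&\text{if }\lambda>\lambda_c.\end{cases}
\]
\end{enumerate}
\end{lemma}

\subsection{Why a Single Critical Value Appears}

Follow the decomposition of Lemma \ref{lem:decomp} downwards from $G$. A step of type (B) can raise the odds to the power $t$, but it lowers the breadth, so it occurs at most $t$ times along any branch. Only steps of type (S) can be repeated indefinitely. In such a step the edge $uv$ multiplies the odds by $e^{-2\lambda}$. Against this, a disagreement can arise in either of the two halves, which roughly doubles small odds. The two effects balance when $2e^{-2\lambda}=1$. So the excluded minor affects the exponents in Lemma \ref{lem:odds}, but not the value of $\lambda$ at which they become positive.

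\section{Application to Minor-Closed Graph Classes}\label{sec:classes}

Let $\cG$ be minor-closed. We ask whether $\cG$ contains every $K_{2,t}$ and, if not, whether it contains every outerplanar graph. Exactly one of the next three theorems therefore applies to $\cG$.

\subsection{Classes Excluding Both Obstructions}

\begin{theorem}\label{thm:one}
If $\cG$ omits some $K_{2,t}$ and some outerplanar graph, then $n^*(p)=\Theta(\log p)$ for every $\lambda$. The upper bound is achieved in polynomial time.
\end{theorem}

This covers forests and cactus graphs, and more generally the $K_{2,t}$-minor-free graphs that exclude any one fixed outerplanar minor. No assumption of correlation decay or of generic weights is made.

\subsection{Classes Containing the Outerplanar Graphs}

\begin{theorem}\label{thm:two}
Suppose that $\cG$ contains every outerplanar graph but omits $K_{2,t+1}$. Let $D=(t+1)(2t+1)d_t$.
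\begin{enumerate}
\item If $\lambda<\lambda_c$, then $n^*(p)=\Theta(\log p)$.
\item If $\lambda=\lambda_c$, then $n^*(p)=\Omega(\log^2p)$ and $n^*(p)=O\big((\log p)^{1+D/2}\big)$.
\item If $\lambda>\lambda_c$, then $n^*(p)=\Omega(p^{2\gamma})$ and $n^*(p)=O(p^{D\gamma}\log p)$.
\end{enumerate}
The upper bounds are achieved in polynomial time.
\end{theorem}

Examples are the outerplanar graphs, and the $K_{2,s}$-minor-free graphs for each $s\ge3$. Since $D$ does not depend on $\lambda$, the exponent of $p$ is of order $\lambda-\lambda_c$, both near the transition and for large $\lambda$. These classes contain all stars, so the guarantees of \cite{VMLC,KM} for them are exponential in $p$ at every $\lambda$.

\subsection{Classes Containing Every $K_{2,t}$}

\begin{theorem}\label{thm:three}
If $\cG$ contains every $K_{2,t}$, then $n^*(p)=e^{\Theta(p)}$ for every $\lambda$.
\end{theorem}

This covers series-parallel graphs, planar graphs, and graphs of treewidth at most $k$ for each $k\ge2$. Here the lower bound is the construction of \cite{STDR} and the upper bound is from \cite{KM}. The new information is that no other minor-closed class is this hard.

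\begin{corollary}
For a minor-closed class $\cG$ and any $0<\alpha\le\lambda$, the following are equivalent: (i) $n^*(p)=e^{o(p)}$; (ii) the graph can be recovered with polynomial time and sample size; (iii) $\cG$ omits some $K_{2,t}$.
\end{corollary}

\section{Graphs with Few Node-Disjoint Paths}\label{sec:paths}

We now drop closure under minors. Let $\cP_t$ be the class of all $t$-separated graphs, $t\ge1$. It contains the forests, the graphs of maximum degree at most $t$, and the graphs with at most $t$ paths between any two nodes, which were considered in \cite{STDR}.

\begin{theorem}\label{thm:paths}
Consider the class $\cP_t$.
\begin{enumerate}
\item If $\lambda\le1/(4t)$, then $n^*(p)=\Theta(\log p)$, and the upper bound is achieved in polynomial time.
\item If $t\ge3$ and $\lambda\ge6/(t-1)$, then $n^*(p)\ge\exp(\Omega(p^\nu))$, where $\nu=\frac{\log(t-1)}{\log(2t-2)}$.
\end{enumerate}
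\end{theorem}

A class is \emph{closed under topological minors} if it contains $H$ whenever one of its members has a subdivision of $H$ as a subgraph. Minor-closed classes and bounded-degree classes both have this property.

\begin{corollary}\label{cor:top}
Let $\cG$ be closed under topological minors. If $\cG$ contains every $K_{2,t}$, then $n^*(p)=e^{\Theta(p)}$ for every $\lambda$. Otherwise $n^*(p)=\Theta(\log p)$ for all sufficiently small $\lambda$.
\end{corollary}

\begin{remark}
For these classes, the node-disjoint paths of \cite{STDR} are thus the only obstruction to learning when the weights are small. Part 2 of Theorem \ref{thm:paths} shows that this fails for larger weights.
\end{remark}

\subsection{Proof Outline}
\begin{enumerate}
\item Let $\rho$ be the largest correlation between two nodes of the ferromagnet. Splitting a correlation at a separator gives $\rho\le\tanh\lambda+t\rho^2$.
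\item For $\lambda\le1/(4t)$ this rules out the value $\rho=1/(2t)$. Since $\rho$ grows continuously from $0$ with the weight, it stays below that value, and Lemma \ref{lem:upper} applies.
\item For the lower bound we nest $K_{2,t-1}$ inside itself. The result is still $t$-separated, but each level multiplies $\log(1/y)$ by about $t-1$.
\end{enumerate}

\section{Summary}

We have determined, for every minor-closed class and every range of edge weights, whether the sample complexity of recovering an Ising model is logarithmic, polylogarithmic, polynomial or exponential. Two families of minors and one critical weight decide the answer. The exponents in parts 2 and 3 of Theorem \ref{thm:two} are determined only up to a factor depending on the class, and their exact values remain open even for outerplanar graphs. Other natural questions are the exact location of the transition for $\cP_t$, and whether the exponent of the running time can be made independent of $t$.

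\section{Appendix A: Proofs for Sections \ref{sec:reduce} and \ref{sec:struct}}

We use the following published facts about Ising models on finite graphs with nonnegative edge weights $\theta_e$. For $h\in\mathbb{R}^V$, let $\langle\cdot\rangle_h$ denote expectation after $\sum_zh_zx_z$ is added to the exponent.
\begin{itemize}
\item \emph{Griffiths and FKG} \cite{FV}. The correlation $\langle x_ux_v\rangle_0$ is nonnegative and nondecreasing in every edge weight. The mean $\langle x_u\rangle_h$ is nondecreasing in $h$.
\item \emph{Random-cluster measure} \cite{Gri}. Let $q_e=1-e^{-2\theta_e}$. For $\omega\subseteq E$ let $\phi(\omega)\propto2^{k(\omega)}\prod_{e\in\omega}q_e\prod_{e\notin\omega}(1-q_e)$, where $k(\omega)$ counts the components of $(V,\omega)$. Then $\phi(u\text{ is connected to }v)=\langle x_ux_v\rangle_0$, and decreasing events are positively correlated under $\phi$.
\item \emph{Simon} \cite{Sim}. If $W\subseteq V\setminus\{u,v\}$ meets every $u$--$v$ path, then $\langle x_ux_v\rangle_0\le\sum_{w\in W}\langle x_ux_w\rangle_0\langle x_wx_v\rangle_0$.
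\item \emph{Ding, Song and Sun} \cite[Theorem 1.1]{DSS}. For all $g\in\mathbb{R}^V$ and $h\in[0,\infty)^V$,
\begin{equation}\label{eq:dss}
\langle x_u\rangle_{g+h}-\langle x_u\rangle_{g-h}\le\langle x_u\rangle_h-\langle x_u\rangle_{-h}.
\end{equation}
\end{itemize}

\subsection{Proof of Lemma \ref{lem:lower}}
\begin{proof}
Suppose that $M\ge8$ models with distinct graphs all have KL-divergence at most $\kappa$ from one fixed distribution. By Fano's lemma, any estimator errs on one of them with probability at least $1-(n\kappa+\log2)/\log M$. An error of at most $1/3$ therefore requires
\begin{equation}\label{eq:fano}
n\ge(\log M)/(3\kappa).
\end{equation}
Also, as in \cite{STDR}, adding the two divergences gives
\begin{equation}\label{eq:kl}
D(f_H\|f_{H+uv})+D(f_{H+uv}\|f_H)=\lambda\big(\E_{H+uv}[x_ux_v]-\E_H[x_ux_v]\big)\le\lambda\,\frac{2y}{1+y}\le2\lambda y.
\end{equation}
The class contains all $\binom p2$ graphs with a single edge. By \eqref{eq:kl}, each has divergence at most $2\lambda$ from the uniform distribution, so \eqref{eq:fano} gives $n^*(p)=\Omega(\log p)$.

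For (b), take the $M$ graphs obtained by deleting the edge $uv$ from one copy. By \eqref{eq:kl}, each has divergence at most $2\lambda y$ from the ferromagnet on the full union. Now apply \eqref{eq:fano}.

For (a), the models $f_H$ and $f_{H+uv}$ have the same conditional laws given $x_ux_v$. Their total variation distance is therefore $P_H(x_u\ne x_v)-P_{H+uv}(x_u\ne x_v)\le y$, and for $n$ samples it is at most $ny$. An estimator that succeeds on both with probability $2/3$ needs this distance to be at least $1/3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}
\begin{proof}
Let $m=2t+2$ and $\pi=2^{-m}\eta^{\binom m2}$, noting that $\binom m2=(t+1)(2t+1)$.

\textbf{Every small pattern is likely.} We claim that under $f_\theta$, every assignment to a set $X$ of at most $m$ nodes has probability at least $\pi$. With $q_e=1-e^{-2|\theta_e|}$, each edge $e=ab$ satisfies
\[
e^{\theta_ex_ax_b}=e^{|\theta_e|}\big[(1-q_e)+q_e\mathbf 1\{\theta_ex_ax_b>0\}\big].
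\]
Expanding the product over edges shows that $f_\theta$ is the $x$-marginal of the distribution on pairs $(x,\omega)$, $\omega\subseteq E$, proportional to
\[
\prod_{e\notin\omega}(1-q_e)\prod_{e=ab\in\omega}q_e\mathbf 1\{\theta_ex_ax_b>0\}.
\]
Call $\omega$ \emph{consistent} if some $x$ makes all these indicators equal to one. In that case exactly $2^{k(\omega)}$ vectors do so, and they differ by flipping whole components. Hence the law of $\omega$ is the random-cluster measure $\phi$ for the weights $|\theta_e|$, conditioned on consistency. Given $\omega$, the components are flipped independently and uniformly.

Consistency is a decreasing event, and so is the disconnection of any two nodes. By positive correlation and then Griffiths' inequality, the nodes of $X$ lie in distinct components with probability at least
\[
\prod_{\{a,b\}\subseteq X}\phi(a\text{ is not connected to }b)\ge\prod_{\{a,b\}\subseteq X}\big(1-\E_G[x_ax_b]\big)\ge\eta^{\binom m2}.
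\]
The last step uses $2y/(1+y)\ge y$. On this event $x_X$ is uniform, which proves the claim.

\textbf{The estimator.} For $X\subseteq V\setminus\{u,v\}$, let $P_{ab}$ be the probability that $x_u=a$, $x_v=b$ and $x_z=+1$ for all $z\in X$. Put
\[
T(u,v\,|\,X)=\tfrac14\log\frac{P_{++}P_{--}}{P_{+-}P_{-+}}.
\]
If $X$ meets every $u$--$v$ path in $G-uv$, then $P_{ab}$ is $e^{\theta_{uv}ab}$ times a function of $a$ times a function of $b$. In that case $T(u,v\,|\,X)=\theta_{uv}$. Let $\hat T$ be the empirical version of $T$, set to zero if a count vanishes. Declare $uv$ an edge if
\[
\min_{|S|\le t}\ \max_{|S'|\le t}\ \big|\hat T(u,v\,|\,S\cup S')\big|>\alpha/2,
\]
where $S,S'\subseteq V\setminus\{u,v\}$. This takes time $O(np^{2t+2})$ in total.

Let $\epsilon=\min(\alpha,1)/8$. There are at most $(2p+1)^m$ assignments to sets of at most $m$ nodes. By the Chernoff bound, all their empirical frequencies have relative error at most $\epsilon$, except with probability $2(2p+1)^me^{-n\pi\epsilon^2/3}$. This is below $1/3$ for some $n=O(\pi^{-1}\log p)$. When the frequencies are this accurate, $|\hat T-T|\le2\epsilon\le\alpha/4$ for every term above.

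Let $W$ be a set of at most $t$ nodes separating $u$ from $v$ in $G-uv$. If $uv\notin E$, the choice $S=W$ gives $|\hat T|\le\alpha/4$ for every $S'$. If $uv\in E$, then for every $S$ the choice $S'=W$ gives $|\hat T|\ge3\alpha/4$. So every pair is classified correctly.
\end{proof}

\subsection{Proof of Lemma \ref{lem:farey}}
\begin{proof}
By induction, $F_r$ is a subgraph of $F_{r+1}$ with the same roots. Root a triangulated polygon at a boundary edge $uv$, and let $uwv$ be the triangle on that edge. Deleting $uv$ leaves the series composition of two pieces rooted at $uw$ and $wv$. Each is a single edge or a smaller triangulated polygon rooted at a boundary edge. By induction both embed in some $F_r$ with roots preserved, so the polygon embeds in $F_{r+1}$.

By \eqref{eq:sp}, $y_{r+1}=e^{-2\lambda}\cdot2y_r/(1+y_r^2)$, which is \eqref{eq:farey}. Hence $y_{r+1}\le2^{-\gamma}y_r$. If $\gamma=0$, then $y_{r+1}^{-2}=(y_r^{-1}+y_r)^2\ge y_r^{-2}+2$. Both bounds follow from $y_0\le1$.
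\end{proof}

\subsection{Proof of Lemma \ref{lem:decomp}}
\begin{proof}
Suppose first that a node $w\notin\{u,v\}$ meets every $u$--$v$ path in $G-uv$. Let $C$ be the component of $u$ after deleting $w$ from $G-uv$. Then $G-uv$ is the series composition of $(G[C\cup\{w\}];u,w)$ and $(G[V\setminus C];w,v)$. The first misses $v$ and the second misses $u$, so both are smaller than $G$. Each contains a path between its roots. Using that path as the branch set of $w$ shows that the other is a rooted minor of $(G;u,v)$. This is case (S).

Otherwise, by Menger's theorem, $G-uv$ has two internally disjoint $u$--$v$ paths $P$ and $Q$. Both have interior nodes, so $t\ge2$. We show that (B) holds.

\textbf{Constructing the pieces.} Choose $P$ and $Q$ with minimum total length, and let $R$ be the set of their nodes other than $u$. By minimality, the only edges from $u$ to $R$ are the first edges of $P$ and $Q$, and possibly $uv$. Delete these to obtain $G'$. Deleting one edge multiplies the unnormalized weight of each configuration by $e^{\pm\lambda}$, so
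\begin{equation}\label{eq:three}
y(G;u,v)\ge e^{-6\lambda}\,y(G';u,v).
\end{equation}
By a $u$--$R$ path we mean a path from $u$ that meets $R$ only in its last node. Since $G'$ has no edge from $u$ to $R$, there is an inclusion-minimal set $W\subseteq V\setminus(R\cup\{u\})$ meeting every $u$--$R$ path in $G'$. It may be empty. Let $C$ be the component of $u$ after deleting $W$ from $G'$. Then $C\cap R=\emptyset$, and every edge of $G'$ leaving $C$ ends in $W$. Our pieces are
\[
G_w=\big(G'[C\cup\{w\}];u,w\big),\qquad w\in W.
\]
They miss $v$, so they are smaller than $G$.

\textbf{Counting the pieces.} By minimality of $W$, each $w\in W$ lies on a $u$--$R$ path of $G'$ that meets $W$ only in $w$. The nodes before $w$ lie in $C$. Let $L_w$ be the set of nodes after $w$, the last of which is $z_w\in R$. The set $L_w$ is connected, avoids $W$ and meets $R$, so it avoids $C$. Hence $R^*=R\cup\bigcup_wL_w$ is connected, contains $v$, and is disjoint from $C\cup W$.

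Every $w\in W$ is adjacent to both $C$ and $R^*$. So $K_{2,|W|}$ is a rooted minor of $(G;u,v)$, and $|W|\le t$. Also $G_w$ is a rooted minor of $(G;u,v)$, with branch set $\{w\}\cup R^*$ for $w$ and singletons for the other nodes.

\textbf{The breadth drops.} Take branch sets for a rooted $K_{2,s}$ in $G_w$. By symmetry, assume that $z_w$ lies on $P$. Add $L_w$, and the part of $P$ from $z_w$ to $v$, to the branch set containing $w$. The interior of $Q$ is connected, is disjoint from all these branch sets, and is adjacent in $G$ to both $u$ and $v$. Using it as one more branch set gives a rooted $K_{2,s+1}$ in $(G;u,v)$. Hence $s\le t-1$.

\textbf{The product bound.} Consider the ferromagnet on $G'[C]$ with node weights $h$, and define $\psi(h)=\operatorname{artanh}\langle x_u\rangle_h$. This function is odd and nondecreasing, and adding a constant to $h_u$ adds the same constant to $\psi(h)$. We claim that for all $g$ and all $h\ge0$,
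\begin{equation}\label{eq:step}
\Delta:=\psi(g+h)-\psi(g-h)\le2\psi(h).
\end{equation}
Changing $g_u$ leaves $\Delta$ unchanged, so we may arrange that $\psi(g\pm h)=\pm\Delta/2$. Then \eqref{eq:dss} reads $2\tanh(\Delta/2)\le2\tanh\psi(h)$, which proves \eqref{eq:step}.

Let $h^w$ equal $\lambda$ on the neighbours of $w$ in $C$, and zero elsewhere. Pass from $-\sum_wh^w$ to $\sum_wh^w$ by changing one sign at a time, applying \eqref{eq:step} at each change. As $\psi$ is odd, this gives
\[
\psi\Big(\sum_wh^w\Big)\le\sum_w\psi(h^w).
\]
Under $f_{G'}$, given all spins outside $C$, the spins in $C$ have node weights $\sum_wx_wh^w\le\sum_wh^w$. Since $v\notin C$,
\[
\E_{G'}[x_ux_v]=\E_{G'}[x_u\mid x_v=+1]\le\tanh\psi\Big(\sum_wh^w\Big).
\]
In the same way, $\E_{G_w}[x_ux_w]=\tanh\psi(h^w)$. A correlation $\tanh\psi$ corresponds to odds $e^{-2\psi}$. Therefore $y(G';u,v)\ge\prod_wy(G_w)$, and \eqref{eq:three} completes the proof.
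\end{proof}

\subsection{Proof of Lemma \ref{lem:odds}}
\begin{proof}
Write $y=y(G;u,v)$. A rooted minor of $(G;u,v)$ also has breadth at most $t$, and it lacks every rooted minor that $(G;u,v)$ lacks. In case (S) of Lemma \ref{lem:decomp}, we write $y_1,y_2$ for the odds of the two parts.

\textbf{Part (a).} Let $\beta_0=1$ and $\beta_t=e^{-6\lambda}(\beta_{t-1}e^{-2\lambda r})^t$. We prove the following by induction on the number of nodes, for all $t$ and all $j\le r$ together: if the breadth is at most $t$ and $F_j$ is not a rooted minor, then $y\ge\beta_te^{-2\lambda j}$.

If $u$ and $v$ are disconnected in $G$, then $y=1$. Otherwise $F_0$ is a rooted minor, so $j\ge1$. If they are disconnected in $G-uv$, then $y=e^{-2\lambda}$, which suffices. In the remaining situation Lemma \ref{lem:decomp} applies.

In case (B), induction gives $y\ge e^{-6\lambda}(\beta_{t-1}e^{-2\lambda r})^t=\beta_t$. In case (S) with $uv\notin E$, we have $y\ge y_1$ by \eqref{eq:sp}, and induction applies. Finally, consider case (S) with $uv\in E$. If both parts had $F_{j-1}$ as a rooted minor, merging the two branch sets at their common root and using the edge $uv$ would give $F_j$. So one part, say the first, lacks $F_{j-1}$. Then $y\ge e^{-2\lambda}y_1\ge\beta_te^{-2\lambda j}$.

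\textbf{Part (b): a comparison function.} We use a convex nonincreasing function $a:[1,\infty)\to(0,1]$ satisfying
\begin{equation}\label{eq:a}
a(2m)\le\frac{2^{-\gamma}a(m)}{1+a(m)^2}.
\end{equation}
\begin{itemize}
\item If $-1<\gamma<0$, take the constant $a=\sqrt{2^{-\gamma}-1}$, for which \eqref{eq:a} is an equality.
\item If $\gamma=0$, take $a(m)=(1+3\log_2m)^{-1/2}$. Then $a(2m)^{-2}=a(m)^{-2}+3\ge(a(m)^{-1}+a(m))^2$.
\item If $\gamma>0$, take $a(m)=c_0(m^{-\gamma}+m^{-2\gamma})$ with $8c_0^2=1-2^{-\gamma}$. With $z=m^{-\gamma}$, \eqref{eq:a} becomes $(1+2^{-\gamma}z)(1+a(m)^2)\le1+z$. This holds because $(1+2^{-\gamma}z)\,a(m)^2\le8c_0^2z$.
\end{itemize}

\textbf{Part (b): the induction.} Now let $\beta_0=e^{-2\lambda}$ and $\beta_t=e^{-6\lambda}(\beta_{t-1}a(p))^t$, so that $\beta_t\le e^{-2\lambda}$. We prove by induction on $N\le p$, for all $t$ together, that a rooted graph with $N$ nodes and breadth at most $t$ has $y\ge\beta_t\,a(N-1)$.

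If $u$ and $v$ are disconnected in $G-uv$, then $y\ge e^{-2\lambda}\ge\beta_t$. In case (B), induction gives $y\ge e^{-6\lambda}(\beta_{t-1}a(p))^t=\beta_t$.

In case (S), let the parts have $m_1+1$ and $m_2+1$ nodes, so that $m_1+m_2=N-1$. If $uv\notin E$, then $y\ge y_1\ge\beta_ta(m_1)\ge\beta_ta(N-1)$. If $uv\in E$, put $m=(N-1)/2$ and $\bar y=(y_1+y_2)/2$. Induction and convexity give $\bar y\ge\beta_ta(m)$. Since $y_1y_2\le\bar y^2$ and $z/(1+z^2)$ increases on $[0,1]$,
\[
y=e^{-2\lambda}\frac{y_1+y_2}{1+y_1y_2}\ \ge\ \frac{2^{-\gamma}\bar y}{1+\bar y^2}\ \ge\ \beta_t\,\frac{2^{-\gamma}a(m)}{1+a(m)^2}\ \ge\ \beta_t\,a(N-1).
\]
This completes the induction, and shows that $y\ge\beta_ta(p)$. By the recursions for $\beta_t$ and $d_t$, the quantity $\beta_ta(p)$ is $a(p)^{d_t}$ times a positive constant depending only on $\lambda$ and $t$. Substituting the three choices of $a$ gives the three bounds.
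\end{proof}

\section{Appendix B: Proofs for Section \ref{sec:classes}}

If a minor-closed class omits $K_{2,t+1}$, then its members are $t$-separated and have breadth at most $t$ for every choice of roots. We may take $t\ge1$.

\subsection{Proof of Theorem \ref{thm:one}}
\begin{proof}
By Lemma \ref{lem:farey}, the omitted outerplanar graph is a subgraph of some $F_r$. Hence no member of $\cG$ has $F_r$ as a minor, rooted or otherwise. By Lemma \ref{lem:odds}(a), Lemma \ref{lem:upper} applies with a constant $\eta$. The lower bound is in Lemma \ref{lem:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
\begin{proof}
\textbf{Upper bounds.} Apply Lemma \ref{lem:upper} with $\eta$ given by Lemma \ref{lem:odds}(b). This yields $O(\log p)$, $O((\log p)^{1+D/2})$ and $O(p^{D\gamma}\log p)$ in the three cases.

\textbf{Lower bounds.} For $\lambda<\lambda_c$, use the first statement of Lemma \ref{lem:lower}. For the other cases, glue two copies of $F_r$, $r\ge1$, along their root edge $uv$, and let $H_r$ be the result with $uv$ deleted. Then $H_r+uv$ is a triangulated polygon on $2^{r+1}$ nodes. Padded disjoint unions of its copies are outerplanar, and so lie in $\cG$. By \eqref{eq:sp},
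\[
y(H_r;u,v)=(e^{2\lambda}y_r)^2.
\]
If $\lambda=\lambda_c$, take $r=\lfloor\frac12\log_2p\rfloor-1$ and $M=\lfloor\sqrt p\rfloor$ copies, which use at most $p$ nodes. Lemmas \ref{lem:lower}(b) and \ref{lem:farey} give
\[
n^*(p)\ge\frac{(2r+1)\log M}{6\lambda e^{4\lambda}}=\Omega(\log^2p).
\]
If $\lambda>\lambda_c$, take one copy with $r=\lfloor\log_2p\rfloor-1$, so that $2^r\ge p/4$. Lemmas \ref{lem:lower}(a) and \ref{lem:farey} give $n^*(p)\ge\frac13e^{-4\lambda}(p/4)^{2\gamma}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}
\begin{proof}
Let $H=K_{2,p-2}$, with roots $u,v$. Subdividing the edge $uv$ of $H+uv$ gives $K_{2,p-1}$, so $H+uv\in\cG$. Lemma \ref{lem:lower}(a) and \eqref{eq:k2t} give $n^*(p)\ge\frac13\cosh(2\lambda)^{p-2}$.

By \cite{KM}, if $\max_u\sum_v|\theta_{uv}|\le w$ and nonzero weights have magnitude at least a constant $\alpha$, then $O(e^{O(w)}\log p)$ samples suffice to recover the graph. Taking $w=\lambda p$ gives the upper bound.
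\end{proof}

\section{Appendix C: Proofs for Section \ref{sec:paths}}

\subsection{Proof of Theorem \ref{thm:paths}}
\begin{proof}
The class $\cP_t$ is closed under deleting edges and under padding, so Lemma \ref{lem:lower} applies to it.

\textbf{Part 1.} Fix $G\in\cP_t$. Let $\rho(s)$ be the largest correlation between two distinct nodes when every edge has weight $s$. This is continuous in $s$, and $\rho(0)=0$.

Consider any pair $u,v$. Simon's inequality in $G-uv$, followed by Griffiths' inequality, bounds their correlation $\rho'$ in $G-uv$ by $t\rho(s)^2$. If $uv$ is an edge, restoring it changes the correlation to $(\rho'+\tanh s)/(1+\rho'\tanh s)\le\rho'+\tanh s$. Hence
\[
\rho(s)\le\tanh s+t\rho(s)^2.
\]
For $s\le1/(4t)$ we have $\tanh s<1/(4t)$, so the value $\rho(s)=1/(2t)$ would violate this inequality. By continuity, $\rho(\lambda)<1/(2t)\le1/2$. All odds are thus at least $1/3$, and Lemma \ref{lem:upper} gives the upper bound.

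\textbf{Part 2: the construction.} Let $k=t-1\ge2$, and let $\Gamma_0$ be a single edge $uv$, which we call new. To obtain $\Gamma_{r+1}$ from $\Gamma_r$, add for each new edge $k$ nodes adjacent to both its ends. The added edges become the new ones. Then $\Gamma_r$ has $2+k\sum_{i<r}(2k)^i\le2(2k)^r$ nodes.

Every node is attached to the two ends of an existing edge. So $\Gamma_r$ has no chordless cycle of length four or more, it has no clique on four nodes, and each edge lies in at most $k+1=t$ triangles. In a graph without such chordless cycles, a minimal separator of two non-adjacent nodes is a clique. Here it therefore has at most $3\le t$ nodes. The ends of an edge $ab$ are separated in $\Gamma_r-ab$ by their at most $t$ common neighbours, since a shortest path avoiding these would form a chordless cycle of length at least four with $ab$. Hence $\Gamma_r\in\cP_t$.

\textbf{Part 2: the odds.} The graph $\Gamma_{r+1}$ is the parallel composition of an edge and $k$ branches, each consisting of two copies of $\Gamma_r$ in series. Write $y(\Gamma_r;u,v)=e^{-2J_r}$. Then $J_0=\lambda$, and \eqref{eq:sp} gives
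\[
J_{r+1}=\lambda+\frac k2\log\cosh(2J_r)\ \ge\ \frac{kJ_r^2}{1+J_r}.
\]
Here we used $\log\cosh z\ge z^2/(2+z)$ for $z\ge0$. Both sides vanish at $0$, and comparing derivatives reduces it to $(2+z)^2\le2e^{2z}+2$.

If $J_r\ge6/k$, then $J_{r+1}/J_r\ge6k/(k+6)\ge3/2$. Since $J_0\ge6/k$, it follows that $J_r\to\infty$. Also $J_{r+1}\ge k(J_r-1)$, so $J_{r+1}-2\ge k(J_r-2)$. Together these give $J_r=\Omega(k^r)$.

Take the largest $r$ with $2(2k)^r\le p$. Then $k^r=(2k)^{r\nu}\ge(p/4k)^\nu$. Lemma \ref{lem:lower}(a) with $H=\Gamma_r-uv$ gives
\[
n^*(p)\ge\tfrac13e^{2J_r-2\lambda}=\exp(\Omega(p^\nu)).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:top}}
\begin{proof}
If $\cG$ contains every $K_{2,t}$, the proof of Theorem \ref{thm:three} applies unchanged. Otherwise $\cG$ omits $K_{2,t+1}$ for some $t\ge1$. Then no member contains a subdivision of $K_{2,t+1}$, so $\cG\subseteq\cP_t$ by Menger's theorem. Theorem \ref{thm:paths} gives the upper bound for $\lambda\le1/(4t)$, and Lemma \ref{lem:lower} gives the lower bound.
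\end{proof}

\end{document}
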